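# ON AVERAGING AND THE CONVERGENCE OF THE PRIMAL-DUAL ENTROPY INTERIOR-POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tunçel and Todd proved that their entropy-based interior-point algorithm for linear programming, started at a strictly feasible point of the neighborhood $\mathcal N_E(\frac32)$ of the central path, reduces the duality gap from $2^t$ to $2^{-t}$ in $O(nt)$ iterations. We give a short, self-contained proof with the explicit bound $\lceil 25nt\rceil$. The neighborhood confines the normalized complementarity products to an interval. For steps of size at most $1/(18n)$, one identity writes each new product as a weighted average of points of that interval. This identity replaces both the auxiliary maximization problem and the five-case analysis of the original proof. The same argument gives $O(nt)$ iterations in $\mathcal N_E(\beta)$ for every fixed $\beta>\frac12$.

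**Keywords:** linear programming, interior-point algorithms, primal-dual entropy, iteration complexity, convex combination.

**AMS Classification:** 90C05, 90C51

## 1 Introduction

The analysis of a path-following algorithm usually turns on how far an iterate can move before it leaves a prescribed neighborhood of the central path (see, for instance, Mizuno, Todd and Ye [3]). The standard centering direction pulls each product $x_js_j$ linearly toward the mean of the products, which makes this distance easy to estimate. Tunçel and Todd [5] derived a different direction from the primal-dual entropy

$$\sum_{j=1}^n x_js_j\ln(x_js_j).$$

Its centering effect is nonlinear in the products and involves an entropic measure of centrality, $\delta$.

The main result of [5], Theorem 3.1 there, is an $O(nt)$ iteration bound for this direction in a neighborhood $\mathcal N_E(\frac32)$. Its proof first establishes $\delta<1$ by maximizing a convex function over a polytope and examining the extreme points. It then divides the range of a normalized product into five intervals, each of which needs an upper and a lower estimate. Two of the five cases are written out.

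We know of no other proof of that theorem. The closest later work is by Karimi, Luo and Tunçel [1], who quote it and analyze related algorithms. They obtain $O(\sqrt n\,t)$ iterations for a predictor-corrector method, $O(nt\ln n)$ in a one-sided neighborhood, and $O(nt)$ in that neighborhood after modifying the direction.

In this paper we prove the theorem by viewing entropic centering as an averaging of the products. The tools are the mean value theorem, the orthogonality of two projections, and the convexity of an interval. No case analysis is needed, the two sides of the neighborhood are handled together, and neither $\delta\ge0$ nor $\delta<1$ is used. Section 2 describes the algorithm and Section 3 contains the whole proof. Section 4 applies the same identity to the other neighborhoods of [5] and to the directions of [1].

Several ingredients are borrowed. The outer scheme, a formula for the duality gap together with a lower bound on the step size, is that of [3] and [5]. The estimate for a product of projections in Lemma 3.2 is standard (see [3]). Converting differences of logarithms into weighted differences is familiar from the use of the logarithmic mean in entropy gradient flows (see Maas [2]). Splitting a uniform part off a set of positive weights is Doeblin's device for Markov chains (see Stroock [4, Chapter 2]). Our contribution is to apply these last two ideas to the entropy direction. No result from these sources is assumed below.

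## 2 The Method and Its Neighborhoods

Let $A\in\mathbb R^{m\times n}$ have full row rank, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. The primal and dual problems are

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Write $\mathcal F_0$ for the set of pairs $(x,s)$ with $x>0$, $s>0$, $Ax=b$ and $A^Ty+s=c$ for some $y$. All sums run from $1$ to $n$, and $\mathbf e=\exp(1)$. For $(x,s)\in\mathcal F_0$ put

$$\mu:=\frac{x^Ts}{n},\qquad u_j:=\frac{x_js_j}{\mu},\qquad \delta:=\frac1n\sum_i u_i\ln u_i .$$

We call the $u_j$ the *normalized products*. They satisfy $\sum_j u_j=n$. The neighborhoods of [5] are

$$\mathcal N_E(\beta):=\left\{(x,s)\in\mathcal F_0:\ \tfrac12-\beta\le\ln u_j\le\tfrac12+\beta\ \text{ for all } j\right\}.$$

To define the search direction of [5], set

$$D:=\operatorname{diag}\left(\sqrt{x_j/s_j}\right),\qquad v_j:=\sqrt{x_js_j},\qquad w_j:=v_j\,(-1+\delta-\ln u_j).$$

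Decompose $w=w_p+w_q$ orthogonally, with $w_p$ in the null space of $AD$ and $w_q$ in its row space. A step of size $\alpha$ leads to

$$x(\alpha):=x+\alpha Dw_p=D(v+\alpha w_p),\qquad s(\alpha):=s+\alpha D^{-1}w_q=D^{-1}(v+\alpha w_q). \tag{1}$$

The equality constraints remain satisfied for every $\alpha$, because $ADw_p=0$ and $D^{-1}w_q$ lies in the range of $A^T$.

Call $\alpha\ge0$ *admissible* if $(x(\alpha),s(\alpha))\in\mathcal N_E(\beta)$. Each iteration of the algorithm takes the largest admissible step.

## 3 Convergence Analysis

In this section $\beta=\frac32$, so the neighborhood requires every normalized product to lie in the interval

$$J:=[\lambda,\Lambda],\qquad \lambda:=\mathbf e^{-1},\quad \Lambda:=\mathbf e^{2}.$$

Fix $(x,s)\in\mathcal N_E(\frac32)$. Since $\sum_iu_i=n$, we have

$$\delta-\ln u_j=\frac1n\sum_i u_i\ln\frac{u_i}{u_j}. \tag{2}$$

We first use this to express the effect of a step through the differences $u_i-u_j$. The second-order term is denoted by $h_j:=(w_p)_j(w_q)_j/\mu$.

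**Lemma 3.1** *There are numbers $a_{ij}=a_{ji}\in J$ such that, for all $\alpha$ and $j$,*

$$\frac{x_j(\alpha)s_j(\alpha)}{\mu}=(1-\alpha)u_j+\frac\alpha n\sum_i a_{ij}(u_i-u_j)+\alpha^2h_j. \tag{3}$$

*Consequently, $x(\alpha)^Ts(\alpha)=(1-\alpha)\,x^Ts$.*

**Proof.** By (1), the left-hand side of (3) equals

$$(1-\alpha)u_j+\alpha u_j(\delta-\ln u_j)+\alpha^2h_j.$$

The mean value theorem, applied to the logarithm between $1/u_i$ and $1/u_j$, gives a number $a_{ij}$ between $u_i$ and $u_j$ with

$$\ln\frac{u_i}{u_j}=a_{ij}\left(\frac1{u_j}-\frac1{u_i}\right).$$

(If $u_i=u_j$, take $a_{ij}=u_i$.) Exchanging $i$ and $j$ shows that $a_{ij}=a_{ji}$. Substitution in (2) yields $u_j(\delta-\ln u_j)=\frac1n\sum_ia_{ij}(u_i-u_j)$, which proves (3).

Now sum (3) over $j$. The middle terms cancel by symmetry, and $\sum_jh_j=w_p^Tw_q/\mu=0$. □

A crude bound on the second-order term is enough.

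**Lemma 3.2** *We have $|h_j|\le4n$ for all $j$.*

**Proof.** Since $|\ln(u_i/u_j)|\le3$, equation (2) gives $|\delta-\ln u_j|\le3$. Hence $|w_j|\le4v_j$ and $\|w\|_2^2\le16n\mu$. By orthogonality, $w_p+w_q$ and $w_p-w_q$ both have norm $\|w\|_2$. Therefore

$$4\mu|h_j|=\left|(w_p+w_q)_j^2-(w_p-w_q)_j^2\right|\le\|w\|_2^2\le16n\mu. \qquad\square$$

We now come to the averaging argument.

**Lemma 3.3** *Every $\alpha\in[0,\frac1{18n}]$ is admissible.*

**Proof.** Using $\sum_iu_i=n$, regroup (3) as

$$\frac{x_j(\alpha)s_j(\alpha)}{\mu}=\Big[1-\alpha-\frac\alpha n\sum_ia_{ij}\Big]\,u_j+\sum_i\Big[\frac\alpha n(a_{ij}-\lambda)\Big]\,u_i+\big[\alpha\lambda\big]\Big(1+\frac{\alpha h_j}{\lambda}\Big). \tag{4}$$

The weights in square brackets add up to $1-\alpha$. They are nonnegative, because $\lambda\le a_{ij}\le\Lambda$ and $\alpha(1+\Lambda)\le 9/18$.

The numbers they multiply all lie in $J$. For the $u_i$ this is the hypothesis. For the last number it follows from Lemma 3.2, which gives

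$$\left|\frac{\alpha h_j}{\lambda}\right|\le\frac{4\mathbf e}{18}<0.61<1-\lambda<\Lambda-1 .$$

Thus $x_j(\alpha)s_j(\alpha)/((1-\alpha)\mu)$ is a convex combination of points of $J$, and so belongs to $J$. By Lemma 3.1, this ratio is the $j$th normalized product of the new pair.

In particular, no component of $x(\alpha)$ or $s(\alpha)$ vanishes for $\alpha\in[0,\frac1{18n}]$. By continuity all components stay positive, so the new pair is in $\mathcal F_0$. □

**Theorem 3.1** (Tunçel and Todd [5]) *Let $t>0$, and suppose that $(x^0,s^0)\in\mathcal N_E(\frac32)$ has duality gap $(x^0)^Ts^0\le2^t$. Started from this pair, the algorithm of Section 2 with $\beta=\frac32$ reaches a pair $(x,s)\in\mathcal N_E(\frac32)$ with $x^Ts\le2^{-t}$ in $O(nt)$ iterations. In fact, $\lceil25nt\rceil$ iterations suffice.*

**Proof.** By Lemma 3.3, every step has size at least $\frac1{18n}$. By Lemma 3.1, the gap after $k$ iterations is then at most

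$$2^t\Big(1-\frac1{18n}\Big)^k\le2^t\,\mathbf e^{-k/(18n)}.$$

This is at most $2^{-t}$ once $k\ge(36\ln2)\,nt$, and $36\ln2<25$. □

The proof applies to any rule that chooses admissible steps of size at least $\frac1{18n}$. It therefore also covers the variant that keeps the whole segment between consecutive iterates in the neighborhood.

A largest admissible step can fail to exist only in a harmless way. By Lemma 3.1, admissible steps are less than $1$. If their supremum is less than $1$, it is attained, since the products stay bounded away from zero. If the supremum is $1$, then $(x(1),s(1))$ is optimal, and any admissible step close enough to $1$ meets the target at once.

## 4 Effects of Other Neighborhoods and Centering Weights

The analysis in [5] is carried out only for $\beta=\frac32$. Identity (4) does not depend on this value. It also accommodates the directions of [1], which give the centering part a weight $\eta$:

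$$w_j:=v_j\big(-1+\eta(\delta-\ln u_j)\big). \tag{5}$$

**Theorem 4.1** *Let $\beta>\frac12$, $\eta>0$ and $t>0$. Put $\lambda:=\mathbf e^{1/2-\beta}$, $\Lambda:=\mathbf e^{1/2+\beta}$ and*

$$\bar\alpha:=\min\left\{\frac1{1+\eta\Lambda},\ \frac{4\eta\lambda(1-\lambda)}{(1+2\eta\beta)^2\,n}\right\}.$$

*For the direction given by (5), every $\alpha\in[0,\bar\alpha]$ is admissible at every point of $\mathcal N_E(\beta)$. Started in $\mathcal N_E(\beta)$ with gap at most $2^t$, the algorithm reaches gap at most $2^{-t}$ within $\lceil(2\ln2)\,t/\bar\alpha\rceil$ iterations. For fixed $\beta$ and $\eta$, this is $O(nt)$.*

**Proof.** Let $J:=[\lambda,\Lambda]$ and choose $a_{ij}\in J$ as in Lemma 3.1. Equation (3) holds with $\eta a_{ij}$ in place of $a_{ij}$, so a step still multiplies the gap by $1-\alpha$. Equation (2) gives $|\delta-\ln u_j|\le2\beta$, and the proof of Lemma 3.2 gives $|h_j|\le(1+2\eta\beta)^2n/4$.

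Identity (4) holds with $\eta a_{ij}$ and $\eta\lambda$ in place of $a_{ij}$ and $\lambda$. Let $0\le\alpha\le\bar\alpha$. The first term in the definition of $\bar\alpha$ makes the weights nonnegative, with sum $1-\alpha>0$. The second ensures that

$$1+\frac{\alpha h_j}{\eta\lambda}\in[\lambda,2-\lambda]\subset J.$$

Admissibility now follows as in Lemma 3.3, and the iteration count as in Theorem 3.1. □

The restriction $\beta>\frac12$ is natural. At $\beta=\frac12$, the conditions $u_j\ge1$ and $\sum_ju_j=n$ reduce the neighborhood to the central path. There the new normalized products are $1+\alpha^2h_j/(1-\alpha)$, so no positive step is admissible unless every $h_j$ is zero.
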